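# Minimax Rates up to Logarithms in the Generalized Functional Partially Additive Hybrid Model: Three Regimes under a Known Covariate Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider generalized regression on one curve and $p$ scalar covariates, at most $s$ of which have nonzero additive effects of smoothness $r>2$. The curves are sub-Gaussian, densely sampled, and keep a fixed share of their variance given the scalar covariates. The errors are sub-exponential, the link is smooth, and the covariate density is bounded above and below. We let $p$ be polynomial in $n$ and $s\le n^{(2r-1)/(3r)}$. When the covariate density is known and $p\ge\max(n,s^2)$, we determine the minimax $L^2$ rate for the slope function up to logarithmic factors. The rate has up to three regimes. In the middle one, the cost of the additive components grows with the number of principal components to be estimated. When the density is unknown, we attain the optimal rate for the additive part, and we attain the classical functional regression rate for the slope until $s$ is within a logarithmic factor of the first transition. For bounded $s$, these two rates improve those of Liu et al. by powers of $n$, under stronger tail and design conditions and with a different estimator.

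*Key words and phrases:* functional principal components; higher-order bias correction; minimax rate; quasi-likelihood; sparse additive model.

## 1. Introduction

Many studies record a curve for each subject, together with a long list of scalar measurements. When the curve is the only predictor, the attainable accuracy is well understood. If the covariance eigenvalues decay like $k^{-a}$ and the slope coefficients like $k^{-b}$, the minimax squared $L^2$ error is $n^{-(2b-1)/(a+2b)}$. This was shown by Hall and Horowitz (2007) for the linear model and by Dou et al. (2012) for exponential families. We call it the oracle rate.

Kong et al. (2016) added high-dimensional linear effects, while Du et al. (2019) and Tang et al. (2023) added a fixed number of nonlinear effects. Liu et al. (in press) studied the generalized functional partially additive hybrid model (GFPAHM) with a diverging number of covariates. Their Theorem 1 assumes a fixed number of active components, $p=O(n^C)$ with $C<1/3$, and $a/(4b)<r<(a+2b-1)/2$. It bounds the errors of the slope and of the additive part by a common $\delta_n$, which satisfies
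$$\delta_n^2\ \ge\ n^{-\frac{2r}{2r+1}+\frac{2b-1}{a+2b}}\ >\ n^{-1/2}.\tag{1.1}$$

Sharper results exist for neighbouring models. Raskutti et al. (2012) found the minimax rate for sparse additive regression, and Yu et al. (2019) treated partially linear additive models. Lv et al. (2021) obtained minimax prediction rates for a curve combined with sparse linear effects, in which the functional part inherits the whole sparse estimation error. Gregory et al. (2021) and Guo et al. (2019) estimate one component of a sparse additive model, assuming that its covariate depends sparsely on the others. For a single coefficient, the cost of a high-dimensional nuisance is studied by Cai and Guo (2017), Bradic et al. (2019) and Gu et al. (2026).

We ask how accurately the slope can be estimated when the number of active nonlinear effects grows, and the dependence of the curve on the scalar covariates is neither sparse nor smooth. Put $\gamma=a+2b$ and
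$$s_1=n^{\frac12+\frac1{2\gamma}-\frac1{4r}},\qquad s_2=n^{\frac{2r}{4r+1}(1+\frac1\gamma)}.$$
Assume the regularity conditions of Section 3, which include $s\le n^{(2r-1)/(3r)}$. If the covariate density is known, as in a designed experiment, and $p\ge\max(n,s^2)$, then the minimax squared error is, up to logarithms,
$$R_n=\begin{cases}n^{-(2b-1)/\gamma},& s\le s_1,\\[2pt] (s/n)^{\frac{4r(2b-1)}{(2r+1)\gamma-2r}},& s_1<s\le s_2,\\[2pt] \big(s\,n^{-\frac{4r}{4r+1}}\big)^{\frac{2(2b-1)}{\gamma-1}},& s>s_2.\end{cases}\tag{1.2}$$
To our knowledge this rate is new even for the identity link. The oracle rate is attained for $s\lesssim s_1/\log^2n$ without knowing the density.

Several devices are borrowed. Balancing weights follow Javanmard and Montanari (2014). Second-order corrections from independent subsamples follow Robins et al. (2008) and Newey and Robins (2018). Supports are compared in the spirit of Lepski (1990). The exponent $4r/(4r+1)$ is familiar from quadratic functionals (Bickel and Ritov (1988); Robins et al. (2009)) and from sparse additive detection (Kotekal and Gao (2024)). The lower bounds use the second moment method (Ingster and Suslina (2003)).

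Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Model and estimation

### 2.1 Model with measurement errors

Let $X$ be a centered random element of $L^2[0,1]$, and let $Z\in[0,1]^p$ have density $f$. For a known link with inverse $\mu$,
$$E(Y\mid X,Z)=\mu(\eta),\qquad \eta=h(Z)+\langle\alpha,X\rangle,\qquad h(z)=c_0+\sum_{j=1}^ph_j(z_j).\tag{2.1}$$
We center by $\int h_j=0$ and leave $c_0$ free. The active set $S_0=\{j:h_j\ne0\}$ has at most $s$ elements.

Each curve is measured with noise on a dense grid and smoothed individually, giving $\hat X$. The data are independent copies of $(\hat X,Z,Y)$. We split them into eleven equal parts $I_0,\dots,I_{10}$ and write as if each had size $n$, which affects only constants. The mean over $I_l$ is $\mathbb P_l$.

### 2.2 Quasi-likelihood estimation with an unknown covariate density

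Let $u^{[k]}$ be the $L^2[0,1]$ projection of $u$ on the piecewise polynomials of degree less than $r$ on $2^k$ equal cells. For an additive function, the projection acts componentwise. Let $\mathcal G_{S,k}$ consist of the functions $c+\sum_{j\in S}u_j(z_j)$ with $u_j=u_j^{[k]}$ and $\int u_j=0$. Take the smallest integers $k_0,k_1$ with
$$K_0=2^{k_0}\ge n^{1/(2r+1)},\qquad K=2^{k_1}\ge n^{1/(2r)}.$$
Below, $C_1$ is a sufficiently large constant.

**Step 1 (scores).** Let $(\hat\nu_k,\hat\phi_k)$ be the ordered eigenpairs of $\hat\Gamma=\mathbb P_0(\hat X\otimes\hat X)$. For a truncation level $m$, put $\xi=(\hat\nu_k^{-1/2}\langle\hat X,\hat\phi_k\rangle)_{k\le m}$ and $\theta=(\hat\nu_k^{1/2}\langle\alpha,\hat\phi_k\rangle)_{k\le m}$. An estimator $\vartheta$ of $\theta$ gives the slope estimator $\sum_{k\le m}\vartheta_k\hat\nu_k^{-1/2}\hat\phi_k$.

**Step 2 (pilot).** Let $\Psi'=\mu$. Maximize $\mathbb P_1\{Yu-\Psi(u)\}$ over $u=v^\top\xi+g$ with $g\in\mathcal G_{S,k_0}$ and $|S|\le s$, subject to
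$$\|g_j\|_\infty\le C_1,\qquad \|g_j-g_j^{[k]}\|_\infty\le C_12^{-kr}\quad(k\ge0).\tag{2.2}$$
Call the solution $\tilde\eta=\tilde\theta^\top\xi+\tilde h$ and its support $\tilde S$. Define
$$Y^*=\frac{Y-\mu(\tilde\eta)}{\mu'(\tilde\eta)},\qquad \kappa=\frac{\mu''(\tilde\eta)}{2\mu'(\tilde\eta)}.\tag{2.3}$$

**Step 3 (additive part).** On $I_2$, regress $\tilde\eta+Y^*$ by least squares on $\mathcal G_{S,k_0}$ and the first $\bar m=\lceil n^{1/(\gamma-1)}\rceil$ scores, minimizing also over $|S|\le s$. The additive part of the fit is $\hat h$.

**Step 4 (slope).** For $|S|\le3s$, let $V_S=\operatorname{span}(\xi)+\mathcal G_{S,k_1}$. For $l=2,3$, let $F_{l,S}\in V_S$ be the least squares fit of $Y^*$ on $I_l$, with additive part $F^Z_{l,S}$.

On $I_4$, let $\Xi$ be the $n\times m$ score matrix, and let $P_{S,k}$ project $\mathbb R^n$ on the sample values of $\mathcal G_{S,k}$. Among $n\times m$ matrices with $W^\top\Xi=nI$, choose one minimizing
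$$\Upsilon(W)=\max\Big\{\frac{\|W\|}{\sqrt n},\ \max_{A}\frac{\|W_A\|}{\sqrt{m+|A|\log n}},\ \sup_{|S|\le3s,\,k\ge k_1}\frac{\|P_{S,k}W\|}{\sqrt{s2^k+m}}\Big\}.$$
Here $W_A$ consists of the rows in $A$, and $\|\cdot\|$ is the operator norm. Using the rows of $W$ as weights, put
$$\hat\theta_S=\tilde\theta+\mathbb P_4\,W\big(Y^*-F^Z_{2,S}-\kappa F_{2,S}F_{3,S}\big).$$
Let $\hat S$ minimize, over $|S|\le s$, the diameter of $\{\hat\theta_{\tilde S\cup S\cup S'}:|S'|\le s\}$. Set $\hat\theta=\hat\theta_{\tilde S\cup\hat S}$, and let $\hat\alpha$ be the corresponding slope.

### 2.3 A further correction for a known covariate density

Write $E_0U=E\{U/f(Z)\}$. Under the corresponding law $P_0$, $Z$ is uniform and all conditional laws given $Z$ are unchanged. Put
$$m=\lceil R_n^{-1/(2b-1)}\rceil,\qquad T=\min\{nR_n^{\gamma/(2b-1)},\,n^{1/(4r+1)}\},\qquad N=3s+m.\tag{2.4}$$
Let $k_*$ be the smallest integer with $K_*=2^{k_*}\ge(n/T)^{1/(2r)}$. Then $k_0\le k_*\le k_1$, and substitution in (1.2) gives
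$$1\le T\le\sqrt{K_*},\qquad Tm/n+s^2K_*/n^2\lesssim m^{1-\gamma}.\tag{2.5}$$
For $s_1<s\le s_2$, both summands are of order $m^{1-\gamma}$.

We divide the additive functions into orthogonal *blocks*. Block $0$ consists of the constants. Block $(j,k_*)$ consists of the centered piecewise polynomials of level $k_*$ in $z_j$. For $k_*<k\le2k_1$, block $(j,k)$ is the orthogonal complement of level $k-1$ in level $k$. For a set $\Lambda$ of blocks with orthonormal basis $(\varphi_i)$, define
$$\Pi_\Lambda U=\sum_iE_0(U\varphi_i)\varphi_i,\qquad \hat\Pi^l_\Lambda U=\sum_i\mathbb P_l(U\varphi_i/f)\varphi_i.$$
The subscript $(S,k)$ refers to the blocks spanning $\mathcal G_{S,k}$.

**Step 5.** Run Steps 1, 2 and 4 with the $m$ of (2.4). Recompute (2.3) with $\tilde\eta=\hat\theta^\top\xi+\tilde h$, and clip $Y^*$ at $\pm\log^2n$. Let $\mathcal V$ and $\Theta$ be minimal $1/n$-nets of the unit sphere and the unit ball of $\mathbb R^m$.

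For $v\in\mathcal V$, call $(j,k)$ *heavy* if
$$E_0\big\{\hat\Pi^5_{(j,k)}(v^\top\xi)\,\hat\Pi^6_{(j,k)}(v^\top\xi)\big\}>(\log n)^{C_1}\,2^k/(nT),$$
and *light* otherwise. The expectation here is a Lebesgue integral in $z_j$. Let $\Lambda(v,S)$ contain block $0$, the heavy blocks, and the blocks $(j,k_*)$ with $j\in S$. Define
$$\hat w_{v,S}=v^\top\xi-\hat\Pi^7_{\Lambda(v,S)}(v^\top\xi),\qquad F_S=\hat\Pi^8_{S,k_*}Y^*,\qquad H_S=(2\hat\Pi^9_{S,k_1}-\hat\Pi^9_{S,k_*})Y^*.$$
Let $\operatorname{med}_B(U)$ be the median of the means of $U/f$ over $\lceil B\rceil$ equal groups of $I_{10}$. With $U_\vartheta=Y^*-\vartheta^\top\xi$, put
$$M_{v,S}(\vartheta)=\operatorname{med}_{m\log^2n}(\hat w_{v,\emptyset}U_\vartheta)+\operatorname{med}_{N\log^2n}\big\{(\hat w_{v,S}-\hat w_{v,\emptyset})U_\vartheta-\hat w_{v,S}\kappa F_SH_S\big\}.$$
Minimize $\max_{v\in\mathcal V,\,|S'|\le s}|M_{v,\tilde S\cup S\cup S'}(\vartheta)|$ over $\vartheta\in\Theta$ and $|S|\le s$. If $\hat\vartheta$ is the minimizing vector, let $\check\alpha$ be the slope corresponding to $\hat\theta+\hat\vartheta$.

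## 3. Asymptotic properties

Fix $a>1$, $b>a/2+1$, $r>2$, the link, and a sufficiently large constant $C_0$. Note that $\gamma>4$. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. The first three conditions concern the curve.

**C1:** The covariance operator $\Gamma$ of $X$ has an orthonormal eigenbasis $(\phi_k)$ with eigenvalues $C_0^{-1}k^{-a}\le\nu_k\le C_0k^{-a}$. Moreover, $\sum_{k\ge j}\langle\alpha,\phi_k\rangle^2\le C_0j^{1-2b}$ for all $j$.

**C2:** Let $\sigma^2(u)=E\langle X,u\rangle^2$ and $X^\circ=X-E(X\mid Z)$. For every $u$, the $\psi_2$ norm of $\langle X,u\rangle$ and the conditional $\psi_2$ norm of $\langle X^\circ,u\rangle$ given $Z$ are at most $C_0\sigma(u)$. Also, $E\langle X^\circ,u\rangle^2\ge\sigma^2(u)/C_0$.

**C3:** The conditional $\psi_2$ norm of $\|\hat X-X\|$ given $Z$ is at most $C_0n^{-1/2}$.

Condition C1 needs no eigenvalue spacing, and its second part follows from $|\langle\alpha,\phi_k\rangle|\lesssim k^{-b}$. The last part of C2 separates the two parts of the model. Condition C3 quantifies dense sampling.

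**C4:** $C_0^{-1}\le\mu'\le C_0$ and $|\mu''|,|\mu'''|\le C_0$. Given $(X,\hat X,Z)$, the error $Y-\mu(\eta)$ has mean zero and $\psi_1$ norm at most $C_0$.

**C5:** $C_0^{-1}\le f\le C_0$ on $[0,1]^p$.

**C6:** Each $h_j$ has Hölder norm of order $r$ at most $C_0$.

**C7:** $1\le s\le p\le n^{C_0}$ and $s\le n^{(2r-1)/(3r)}$.

If $|\eta|$ has a known bound, $\mu$ can be modified outside that range. The upper bounds then cover logistic and Poisson regression. Let $\mathcal P$ be the class of laws satisfying (2.1) and C1–C7. All $O_p$ statements are uniform over $\mathcal P$.

**Theorem 1** (unknown density). *Assume C1–C7. Let $\Delta_n=s\,n^{-1+1/(4r)}\log^2n$ and $m=\lceil\min(n^{1/\gamma},\Delta_n^{-2/(\gamma-1)})\rceil$. Then*
$$\|\hat h-h\|^2=O_p\big(s\,n^{-\frac{2r}{2r+1}}\big),\qquad \|\hat\alpha-\alpha\|^2=O_p\Big(n^{-\frac{2b-1}\gamma}+\Delta_n^{\frac{2(2b-1)}{\gamma-1}}\Big).$$
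*In particular, $\hat\alpha$ has the oracle rate when $s\lesssim s_1/\log^2n$.*

**Remark 1.** For bounded $s$, both squared errors are below $n^{-1/2}$ by a power of $n$, in contrast to (1.1). No relation between $r$ and $(a,b)$ is needed. Since $s_1>n^{3/8}$, the oracle rate holds throughout $p\le n^{1/3}$, even if every covariate is active. Thresholding $\|\hat h_j\|$ at $t_n$ recovers $S_0$ with probability tending to one, provided $sn^{-2r/(2r+1)}=o(t_n^2)$ and $\min_{j\in S_0}\|h_j\|\ge2t_n$.

The next two theorems give the main result.

**Theorem 2** (known density). *Assume C1–C7, and let $f$ be known. For some constant $C$,*
$$\|\check\alpha-\alpha\|^2=O_p\big(R_n\log^Cn\big).$$

**Theorem 3** (lower bounds). *Assume C7. Suppose that $p\ge n$ if $s_1<s\le s_2$, and that $p\ge s^2$ if $s>s_2$. Let $\mathcal P_0\subset\mathcal P$ be the subclass with $f=1$ and $\hat X=X$. There are $c,C>0$ such that, for all large $n$,*
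$$\inf_{\bar\alpha}\sup_{\mathcal P_0}P\big(\|\bar\alpha-\alpha\|^2\ge cR_n/L_n\big)\ge c,\qquad \inf_{\bar h}\sup_{\mathcal P_0}P\big(\|\bar h-h\|^2\ge cs\,n^{-\frac{2r}{2r+1}}\big)\ge c.$$
*Here the infima are over all estimators, $L_n=\log^Cn$ if $s_1<s\le s_2$, and $L_n=1$ otherwise.*

**Remark 2.** For $p\ge n$, Theorems 1 and 3 show that $s_1$ is, up to logarithms, the largest number of active components compatible with the oracle rate. This holds whether or not $f$ is known.

**Remark 3.** The first two regimes always lie within the range allowed by C7. The third does so when $r\ge5$ or $\gamma\ge8$, for example. For $a=2$ and $b=r=3$, the rates are $n^{-5/8}$, $(s/n)^{6/5}$ and $(sn^{-12/13})^{10/7}$, with transitions at $n^{23/48}$ and $n^{27/52}$.

**Remark 4.** The middle regime comes from the two terms in (2.5). Raising $T$ removes more of the dependence between $X$ and $Z$, but multiplies the variance of each of the $m$ coefficients by $T$. The balanced cost is $m^{1/(2r+1)}(s/n)^{4r/(2r+1)}$, which grows with $m$. Accordingly, the lower bound uses exponentially many slope directions.

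## 4. Discussion and concluding remarks

We have obtained separate optimal rates for the two parts of the GFPAHM and located the point at which the additive part begins to slow slope estimation. For a known covariate density, we have also found the rate beyond that point.

The results have several limits. Conditions C2–C4 go beyond the moment conditions of Liu et al. (in press), and we prove nothing new about their group SCAD estimator. Our estimators use $(a,b,r,s)$ and exhaustive search, so they serve as benchmarks rather than algorithms. For an unknown density and $s>s_1$, we give upper and lower bounds that do not match. The lower bounds are over the quasi-likelihood class, not over a prescribed exponential family. Sparsely sampled curves lead to further rate terms (Yan and Yao (2026)) and are not covered.

## Appendix: Proofs

### A.1 Preliminaries

We write $\ell$ for a power of $\log n$ that may change from line to line. For random variables, $\|\cdot\|$ is the $L^2(P_0)$ norm. By C5, moment and Orlicz norms under $P$ and $P_0$ are equivalent. Also, $\|u\|_{(l)}^2=\mathbb P_lu^2$, and $|\cdot|$ is the Euclidean norm.

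In A.1–A.3, a bound on a random quantity holds on an event whose probability can be made arbitrarily close to one by enlarging the constant. Once a subsample has been used, we condition on it and on that event.

Put $\rho=m^{(1-\gamma)/2}$, $\varepsilon=\rho+\sqrt{sK_0/n}$ and $\beta=\rho+\sqrt{s/n}$. For both choices of $m$,
$$m\lesssim n^{1/4},\quad \sqrt{m/n}+sn^{-\frac{4r}{4r+1}}\lesssim\rho\lesssim n^{-1/3},\quad sK\lesssim n^{3/4},\quad sK^2\lesssim n^{1-c}.\tag{A.1}$$
For $x=sK_0/n$, condition C7 gives $x\lesssim n^{-7/24}$, $x^{5/4}\lesssim sn^{-1+1/(4r)}$ and $x^{9/5}\lesssim s/n$. Indeed, at the largest $s$ these reduce to $2r^2-7r+8\ge0$, $(r-1)(r-2)\ge0$ and $8r^2-15r+4\ge0$. Since $\frac7{480}>\frac1{72}>\frac1{4r}-\frac1{4r+1}$, it follows that
$$\varepsilon\lesssim n^{-7/48},\qquad\varepsilon^{13/5}\lesssim\rho,\qquad\varepsilon^{9/5}\lesssim\beta,\qquad\varepsilon\beta\lesssim n^{-c}\rho.\tag{A.2}$$

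We use four consequences of standard inequalities; see Boucheron et al. (2013) and Vershynin (2018).

**(F1)** Let $u=c+\sum_ju_j(Z_j)$ with $\int u_j=0$. The inequalities of Hoeffding, Bernstein and Rosenthal give, for fixed $q\ge2$,
$$\|u\|^2_{\psi_2}\lesssim c^2+\sum_j\|u_j\|_\infty^2,\qquad\|u\|_{\psi_1}\lesssim\|u\|+\max_j\|u_j\|_\infty,$$
$$E|u|^q\lesssim\|u\|^q+\|u\|^2\max_j\|u_j\|_\infty^{q-2}.$$
At level $k$ we also have $\|u_j\|_\infty\lesssim2^{k/2}\|u_j\|$.

**(F2)** If $Eu^4\le n^C$, then $\|Uu\|\lesssim\|U\|_{\psi_1}(\|u\|\log n+n^{-10})$. This follows by truncating $U$ at a large multiple of $\|U\|_{\psi_1}\log n$.

**(F3)** If $\|V\|\le\sigma$ and $\|V\|_{\psi_1}\le M\le n^C\sigma$, the same truncation gives $E|V|^k\lesssim k!\sigma^2(CM\log n)^{k-2}$. By Bernstein's inequality, $|(\mathbb P_l-E)V|\lesssim\sigma\sqrt{t/n}+Mt\log n/n$ with probability at least $1-2e^{-t}$.

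**(F4)** Let $\mathbf e\in\mathbb R^n$ have independent centered entries with bounded $\psi_1$ norms. Simultaneously over any $e^{O(s\log n)}$ fixed matrices $\mathbf M$,
$$|\mathbf M\mathbf e|\lesssim\|\mathbf M\|_F+(s\log^3n)^{1/2}\|\mathbf M\|.$$
To see this, truncate the entries at $C\log n$, and use a union bound with Theorem 6.10 of Boucheron et al. (2013). That theorem implies that a convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**Lemma 1.** *Use $M\le\bar m$ scores, and let $Q$ project off $\hat\phi_1,\dots,\hat\phi_M$. Then $\hat\nu_M\asymp M^{-a}$ and $\|Q\alpha\|^2\lesssim M^{1-2b}$. The remainder $R=\langle\alpha,X\rangle-\theta^\top\xi$ satisfies $\|R\|_{\psi_2}\lesssim M^{(1-\gamma)/2}$. For unit $v$, the $\psi_2$ norm of $v^\top\xi$ and the conditional $\psi_2$ norm of $v^\top\{\xi-E(\xi\mid Z)\}$ are bounded, and $E\operatorname{Var}(v^\top\xi\mid Z)\gtrsim1$.*

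*Proof.* By C1–C3, $\|\hat\Gamma-\Gamma\|\lesssim n^{-1/2}$. This is $o(M^{-a})$ because $2a<\gamma-1$. Weyl's inequality gives $\hat\nu_M\asymp\hat\nu_{M+1}\asymp M^{-a}$.

Choose $c$ so that $\nu_k\ge2\hat\nu_{M+1}$ for $k\le cM$. The identity $(\nu_k-\hat\Gamma)Q\phi_k=Q(\Gamma-\hat\Gamma)\phi_k$ then gives $\|Q\phi_k\|\lesssim k^an^{-1/2}$. Cauchy–Schwarz on dyadic ranges and $b>a/2+1$ give $\sum_kk^{a/2}|\langle\alpha,\phi_k\rangle|\lesssim1$. Hence
$$\|Q\alpha\|\lesssim M^{a/2}n^{-1/2}+M^{1/2-b}\lesssim M^{1/2-b}.$$
The bound on $R$ follows from $R=\langle Q\alpha,X\rangle+\langle\alpha-Q\alpha,X-\hat X\rangle$ and $\sigma^2(Q\alpha)\lesssim M^{-a}\|Q\alpha\|^2$.

Finally, $v^\top\xi=\langle\hat X,u\rangle$ with $\langle u,\hat\Gamma u\rangle=1$ and $\|u\|^2\lesssim M^a$. Thus $\sigma^2(u)=1+o(1)$, and $\langle\hat X-X,u\rangle$ has conditional $\psi_2$ norm $o(1)$. Now apply C2. ∎

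**Lemma 2.** *Use at most $\bar m$ scores. For all $|S|\le3s$, all $u=v^\top\xi+g\in V_S$ and all $l\ge1$, we have $\|u\|^2_{(l)}\asymp\|u\|^2\asymp|v|^2+\|g\|^2$. With $m$ scores, also $\max_{I_l}u^2\lesssim(sK+m)\|u\|^2$.*

*Proof.* The population equivalence follows from $Eu^2\ge E\operatorname{Var}(v^\top\xi\mid Z)$ and the triangle inequality.

If $Eu^2=1$, then $\|u\|_{\psi_2}\lesssim\sqrt K$ by (F1), and $\|u^2\|\lesssim\ell\sqrt K$ by (F2). Apply (F3) to $u^2$ with $t=C(sK+\bar m)\log n$. Since $Kt\lesssim n^{1-c}$, the deviation is $o(1)$. A union bound over $S$ and over $1/4$-nets of the unit spheres gives the empirical equivalence.

The last claim follows from $\max_{I_l}|\xi|^2\lesssim m+\log n$ and $\|g\|_\infty^2\lesssim sK\|g\|^2$. ∎

**Lemma 3.** *Write $d=\eta-\tilde\eta=\delta^\top\xi+D+R$, where $\delta=\theta-\tilde\theta$ and $D=h-\tilde h$. Then*
$$|\delta|+\|D\|\lesssim\varepsilon,\qquad\max_j\|D_j\|_\infty\lesssim\varepsilon^{4/5},\qquad\|d^2\|+\|D^2\|\lesssim\varepsilon^{9/5},\qquad\|d^3\|\lesssim\rho.$$

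*Proof.* The function $\eta^*=\theta^\top\xi+h^{[k_0]}$ is feasible in Step 2, and $\|\eta-\eta^*\|\lesssim\varepsilon$. Strong convexity of $\Psi$ gives
$$\|\tilde\eta-\eta^*\|_{(1)}^2\lesssim\mathbb P_1\{Y-\mu(\eta^*)\}(\tilde\eta-\eta^*).$$
The difference $\tilde\eta-\eta^*$ lies in one of $e^{O(s\log n)}$ spaces of dimension $O(sK_0+m)$. Apply (F4), conditionally on the covariates, to the projections on these spaces. This gives $\|\tilde\eta-\eta^*\|_{(1)}\lesssim\varepsilon$, and Lemma 2 gives the first claim.

By (2.2), $\|D_j\|_\infty\lesssim2^{k/2}\varepsilon+2^{-kr}$ for every $k$. Hence $\|D_j\|_\infty\lesssim\varepsilon^{2r/(2r+1)}\lesssim\varepsilon^{4/5}$. The remaining claims follow from (F1) with $q=4,6$ and from (A.2). ∎

Taylor's formula now gives
$$Y^*=d+\kappa d^2+O(|d|^3)+e^*,\tag{A.3}$$
where $e^*$ is conditionally centered and sub-exponential. Call $S$ *complete* if $S\supset S_0\cup\tilde S$ and $|S|\le3s$.

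### A.2 Proof of Theorem 1

*The additive part.* The response in Step 3 is the sum of a linear form in the scores, $h^{[k_0]}$, $e^*$, and a remainder. By Lemmas 1 and 3, the remainder has norm at most a constant times
$$n^{-1/2}+\sqrt sK_0^{-r}+\varepsilon^{9/5}\lesssim\sqrt{sK_0/n}.$$
Let $P^\perp$ project off the score columns. The vector $P^\perp(\hat h-h^{[k_0]})$ lies in one of $e^{O(s\log n)}$ spaces of dimension $O(sK_0)$. The least squares inequality and (F4) give $|P^\perp(\hat h-h^{[k_0]})|^2\lesssim sK_0$. By Lemma 2, the left side is at least $cn\|\hat h-h^{[k_0]}\|^2$. Together with $\|h-h^{[k_0]}\|^2\lesssim sK_0/n$, this proves the first assertion.

For the slope, we prove that both choices of $m$ give
$$|\hat\theta-\theta|\lesssim\rho+\Delta_n.\tag{A.4}$$

*The weights.* Let $\Xi^\circ$ have rows $\xi_i-E(\xi_i\mid Z_i)$. Given the $Z_i$, these rows are independent, centered and sub-Gaussian. For a fixed projection $P$, a net argument gives $\|P\Xi^\circ\|^2\lesssim\operatorname{rank}P+m+t$ with probability at least $1-e^{-t}$. Taking $t=3|A|\log n$ for row sets and $t=s2^k$ for $P_{S,k}$ shows that $\Upsilon(\Xi^\circ)\lesssim1$.

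The matrix $\Xi^\top\Xi^\circ/n$ is within $O_p(m/\sqrt n)$ of $E\operatorname{Var}(\xi\mid Z)$, so it has a bounded inverse. As $\Xi^\circ(\Xi^\top\Xi^\circ/n)^{-1}$ is feasible, $\Upsilon=\Upsilon(W)\lesssim1$. Consequently, for any $u'$, any $g\in\mathcal G_{S,k}$ with $k\ge k_1$, and any $u\in V_S$,
$$|\mathbb P_4Wu'|\lesssim\|u'\|_{(4)},\quad|\mathbb P_4Wg|\lesssim\sqrt{\tfrac{s2^k+m}n}\,\|g\|_{(4)},\quad|\mathbb P_4W\kappa uu'|\lesssim\sqrt{\log n}\,\|u\|\,\|u'\|_{(4)}.\tag{A.5}$$
For the third bound, take a unit $v$ and let $A=\{i:(v^\top W_i)^2>2\Upsilon^2\log n\}$. The constraint on $W_A$ gives $\sum_A(v^\top W_i)^2\le2\Upsilon^2m$. By Lemma 2 and (A.1),
$$\mathbb P_4(v^\top W)^2u^2\lesssim\{\log n+m(sK+m)/n\}\|u\|^2\lesssim\|u\|^2\log n.$$
Cauchy–Schwarz completes the bound.

*Complete sets.* Let $S$ be complete, and drop it from the notation. Put $\bar d=\delta^\top\xi+D^{[k_1]}\in V_S$ and $\chi=\sqrt{(sK+m)/n}$. By (F1), $\|d-\bar d\|_{\psi_2}\lesssim\beta$.

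Write $F_l=\bar d+A_l+E_l$, where $A_l$ and $E_l$ are the least squares fits of $Y^*-e^*-\bar d$ and of $e^*$. Uniformly in $S$, we have $\|A_l\|\lesssim\beta$ by (A.2) and (A.3), and $\|E_l\|\lesssim\chi$ by (F4). Since $W^\top\Xi=nI$,
$$\hat\theta_S-\theta=\mathbb P_4W\{e^*+R+O(|d|^3)\}+\mathbb P_4W(D-F_2^Z)-\mathbb P_4W\kappa(F_2F_3-d^2).$$
The first term does not depend on $S$ and is $O_p(\sqrt{m/n}+\rho)$. In the other two,
$$D-F_2^Z=\sum_{k\ge k_1}(h^{[k+1]}-h^{[k]})-A_2^Z-E_2^Z,$$
$$F_2F_3-d^2=-2\bar d(d-\bar d)-(d-\bar d)^2+\bar dA_3+(\bar d+A_3)A_2+(\bar d+A_3)E_2+F_2E_3.$$
By (A.5) and Markov's inequality, the terms before those ending in $E_2^Z$, $E_2$ or $E_3$ contribute at most a constant times
$$\sum_{k\ge k_1}\sqrt{(s2^k+m)/n}\;\sqrt s\,2^{-kr}+\chi\beta+\varepsilon\beta\sqrt{\log n}\ \lesssim\ \rho+\Delta_n.$$

Each of the three remaining terms has the form $\mathbf M\mathbf e^*$, where $\mathbf e^*$ is the error vector of $I_2$ or $I_3$. The $m\times n$ matrix $\mathbf M$ depends only on covariates and on the other subsamples. By (A.5) and Lemma 2, $\|\mathbf M\|\lesssim(\varepsilon+\chi)\sqrt{\log n/n}$. Since $\|\mathbf M\|_F\le\sqrt m\|\mathbf M\|$, (F4) bounds these terms, uniformly in $S$, by a constant times
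$$\sqrt{\log n}\,\big(\rho+\sqrt{sK/n}\big)\big(\sqrt{m/n}+\sqrt{s\log^3n/n}\big)\lesssim\rho+\Delta_n.$$

*Selection.* Let $\mathcal E$ be the largest error $|\hat\theta_S-\theta|$ over complete sets. The diameter at $S_0$ is at most $2\mathcal E$, and hence so is the diameter at $\hat S$. Comparing $S'=\emptyset$ with $S'=S_0$ gives $|\hat\theta-\theta|\le3\mathcal E$. This proves (A.4).

For the $m$ of Theorem 1, $\Delta_n\lesssim\rho$. Lemma 1 gives
$$\|\hat\alpha-\alpha\|^2\lesssim m^a|\hat\theta-\theta|^2+m^{1-2b},\tag{A.6}$$
and the right side is of order $m^{1-2b}$. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Let $U$, $u$ and $\Lambda$ be chosen independently of $I_l$, with $\|U\|_{\psi_2}\lesssim\ell$. Put $\zeta=(\hat\Pi^l_\Lambda-\Pi_\Lambda)U$, and let $k$ be the highest level in $\Lambda$. With probability at least $1-e^{-N\log^2n}$,*
$$|E_0(u\zeta)|\lesssim\ell\|\Pi_\Lambda u\|\sqrt{N/n},\qquad\|\zeta\|^2\lesssim\ell\,\frac{\dim\Lambda+N}n,\qquad\max_j\|\zeta_j\|_\infty\lesssim\ell\sqrt{2^kN/n}.$$

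*Proof.* We have $E_0(u\zeta)=(\mathbb P_l-E)(U\,\Pi_\Lambda u/f)$. If $\|\Pi_\Lambda u\|=1$, the summand has $L^2$ norm $O(\ell)$ by (F2), and $\psi_1$ norm $O(\ell K)$ by (F1). Since $NK^2\lesssim n^{1-c}$, (F3) with $t=CN\log^2n$ gives the first bound.

For the second, divide a basis into groups of $N$ functions, with at most one smaller group. Apply the first bound on a $1/2$-net of the unit sphere of each group, and sum the squares.

For the third, apply the first bound to the representers of evaluation at $\lceil r\rceil$ equally spaced points in each cell. These have norm $O(2^{k/2})$. ∎

There are $e^{O(N\log n)}$ choices of net points and index sets below, so Lemma 4 applies to all of them at once. By (2.5) and (A.2),
$$\sqrt{Tm/n}+N\sqrt{K_*}/n+\varepsilon\sqrt{N/n}\lesssim\rho.\tag{A.7}$$

*The working response.* Now let $\delta=\theta-\hat\theta$. Since $\Delta_n\lesssim\sqrt{s/n}$, (A.4) gives $|\delta|\lesssim\beta$. Lemma 3 and (A.3) therefore hold for the updated pilot. By (F2), $\|d^2-D^2\|\lesssim\ell\varepsilon\beta\lesssim\rho$. The unclipped response has bounded $\psi_1$ norm, so clipping changes it by $O(n^{-10})$ in $L^2$. Thus
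$$E(Y^*\mid X,\hat X,Z)=\delta^\top\xi+D+\kappa D^2+R',\qquad\|R'\|\lesssim\rho.\tag{A.8}$$

*Heavy and light blocks.* Let $A$ be a set of at most $N$ blocks of level $k$. Put $q(A)=\|\Pi_A(v^\top\xi)\|^2$, and let $\hat q(A)$ be the sum over $A$ of the statistics that define heaviness. Applying Lemma 4 to $I_5$ and then to $I_6$ gives
$$|\hat q(A)-q(A)|\lesssim\ell\sqrt{N/n}\,\big\{\sqrt{q(A)}+\sqrt{N2^k/n}\big\}.$$
Hence $|\hat q(A)-q(A)|\le q(A)/2+\ell N2^{k/2}/n$. Since $T\le2^{k/2}$ and $C_1$ is large, there are two consequences. First,
$$q(A)\lesssim\ell N2^k/(nT)\quad\text{if all blocks of }A\text{ are light}.\tag{A.9}$$
Second, any $N$ heavy blocks of level $k$ have $q(A)\gtrsim N2^k/(nT)$. The sum of $q$ over all blocks is bounded, so level $k$ has $O(nT2^{-k}+N)$ heavy blocks. Therefore $\dim\Lambda(v,S)\lesssim nT\log n$.

*The instruments.* Write $\hat w=\hat w_{v,S}$ and $w=v^\top\xi-\Pi_{\Lambda(v,S)}(v^\top\xi)$. The mean of $|v^\top\xi|$ given that $Z_j$ lies in a cell is $O(\sqrt{\log n})$, because $v^\top\xi$ is sub-Gaussian and cells have length at least $1/n$. Each block projection is thus $O(\sqrt{\log n})$ in supremum norm, and each covariate has $O(\log n)$ blocks. By (F1), Lemma 4 and (A.9),
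$$\|w\|_{\psi_1}\lesssim\ell,\qquad\|\hat w\|_{\psi_1}\lesssim\ell\sqrt T,\qquad\|\hat w_{v,S}-\hat w_{v,\emptyset}\|\lesssim\ell\sqrt{NK_*/n}.\tag{A.10}$$

From now on $S$ is complete. The part of $D$ outside $\Lambda(v,S)$ consists of light blocks of $h$ above level $k_*$, and of the part of $h$ above level $2k_1$. By (A.9) and $K_*^{-r}\le\sqrt{T/n}$,
$$|E_0(wD)|\lesssim\ell\sum_{k>k_*}\sqrt{\frac{N2^k}{nT}}\,\sqrt s\,2^{-kr}+\frac{\sqrt s}n\lesssim\ell\rho.\tag{A.11}$$

*The quadratic term.* Let $\bar F$ and $\bar H$ be $F=F_S$ and $H=H_S$ with $\Pi$ in place of $\hat\Pi$. By (A.8),
$$\bar F=D^{[k_*]}+A_1,\qquad\bar H=2D^{[k_1]}-D^{[k_*]}+A_2,$$
where $A_1,A_2\in\mathcal G_{S,k_1}$ have norm $O(\beta)$. Lemma 4 and (F1) give
$$\|F\|\lesssim\varepsilon+\ell\sqrt{NK_*/n},\qquad\|H\|_{\psi_1}\lesssim\varepsilon^{4/5}+\ell\sqrt K\beta\lesssim T^{-1/2}.\tag{A.12}$$
The last step uses $T\le n^{1/9}$, $\varepsilon^{4/5}\lesssim n^{-7/60}$ and $K\beta^2\lesssim n^{-1/4}$. Next,
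$$FH-D^2=-(D-D^{[k_*]})^2+2D^{[k_*]}(D^{[k_1]}-D)+A_1\bar H+D^{[k_*]}A_2+\bar H(F-\bar F)+F(H-\bar H).$$
Multiply by $w\kappa$ and take $E_0$. By (F2), the first four terms contribute $O\{\ell(sT/n+\varepsilon\beta)\}$. For the fifth, apply Lemma 4 to $I_8$ with $u=w\kappa\bar H$. For the sixth, apply it to $I_9$ with $u=w\kappa F$. Using $T\le\sqrt{K_*}$ and (A.7), we obtain
$$|E_0\{w\kappa(FH-D^2)\}|\lesssim\ell\rho.\tag{A.13}$$

*The estimating function.* Put $u=U_\delta-\kappa FH$. Equations (A.8), (A.11) and (A.13) give $|E_0(wu)|\lesssim\ell\rho$. Also $\|\Pi_{\Lambda(v,S)}u\|\lesssim\varepsilon+\|FH\|$. By (F2), (A.12) and Lemma 4 applied to $I_7$, it follows that $|E_0\{(\hat w-w)u\}|\lesssim\ell\rho$.

A median of $B$ group means is within $C\|U\|\sqrt{B/n}$ of $E_0U$ with probability at least $1-e^{-B/8}$ (Lugosi and Mendelson (2019)). The first median in $M_{v,S}$ has $e^{O(m\log n)}$ possible arguments, each of norm $O(\ell\sqrt T)$. By (F2), (A.10) and (A.12), the arguments of the second have norm $O\{\ell(\varepsilon+\sqrt{NK_*/n})\}$. Both errors are $O(\ell\rho)$ by (A.7). Hence, uniformly in $v$, $\vartheta$ and complete $S$,
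$$M_{v,S}(\vartheta)=L_{v,S}^\top(\delta-\vartheta)+O(\ell\rho),\qquad L_{v,S}=E_0(\hat w\xi).\tag{A.14}$$

Lemma 4, applied along all net directions, gives $|L_{v,S}-E_0(w\xi)|=o(1)$. Moreover, $v^\top E_0(w\xi)=\|w\|^2\ge E_0\operatorname{Var}(v^\top\xi\mid Z)$. Thus $|L_{v,S}|\lesssim1$ and $v^\top L_{v,S}\gtrsim1$.

By (A.14), the criterion in Step 5 is $O(\ell\rho)$ at $S_0$ and the net point nearest to $\delta$. It is therefore $O(\ell\rho)$ at the minimizer. There, take $S'=S_0$ and the $v$ nearest to the direction of $\delta-\hat\vartheta$. Then (A.14) gives $|\delta-\hat\vartheta|\lesssim\ell\rho$. As in (A.6), $\|\check\alpha-\alpha\|^2\lesssim\ell m^{1-2b}\lesssim\ell R_n$. ∎

### A.4 Proof of Theorem 3

Take $m$ and $T$ from (2.4), so that $m^a\rho^2\asymp R_n$. Other notation is local to this subsection. Fix an orthonormal basis $(\phi_k)$ and let
$$X=m^{-a/2}\sum_{k=1}^mx_k\phi_{m+k}+\sum_{k\notin(m,2m]}k^{-a/2}\zeta_k\phi_k,\qquad\alpha=m^{a/2}\sum_{k=1}^m\theta_k\phi_{m+k}.$$
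The $\zeta_k$ are standard normal and independent of everything else. Then $\langle\alpha,X\rangle=\theta^\top x$ and $\|\alpha\|^2=m^a|\theta|^2$. Conditions C1 and C2 hold if $|\theta|\lesssim\rho$, the vector $x$ is centered and uniformly sub-Gaussian, and $x$ is Gaussian given $Z$ with covariance between $I/2$ and $I$.

Fix a smooth $\omega$ supported in $(0,1)$, with $\int\omega=0$ and $\int\omega^2=1$. For an integer $K$, let $B_l(z)=\sqrt K\omega(Kz-l+1)$, $l\le K$. These functions are centered and orthonormal. The Hölder norm of $\sum_lt_lB_l$ is $O(K^{r+1/2}\max_l|t_l|)$.

**The additive part and the case $s\le s_1$.** Let $x\sim N(0,I)$ be independent of $Z$, and let $Y=\mu(\eta)+N(0,1)$. Kullback–Leibler divergences are then $O(n\|\eta-\eta'\|^2)$.

For the slope, take $h=0$ and $\theta=c\rho v$, where $v$ ranges over $e^{c'm}$ unit vectors at mutual distance at least $1/2$. For the additive part, take $\theta=0$, $K=K_0$ and $h=cK^{-r-1/2}\sum_{j\le s}\sum_l\pm B_l(z_j)$, with signs in a Varshamov–Gilbert set. The divergences are $O(c^2m)$ and $O(c^2sK_0)$, respectively. For small $c$, Fano's inequality (Tsybakov (2009), Chapter 2) gives both bounds.

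For the other two regimes, we first reduce to the identity link.

**Lemma 5.** *Suppose that $Y^\circ=\eta^\circ+N(0,\sigma^2)$ given the covariates, where $|\sigma^2-1|+\|\eta^\circ\|_{\psi_2}^2=o(n^{-1/3})$. Then there is a response $Y$ satisfying C4, with linear predictor $\eta^\circ$ plus a constant, whose $n$-sample can be simulated from that of $Y^\circ$ with total variation error $o(1)$. The simulation uses neither $\eta^\circ$ nor $\sigma$.*

*Proof.* Let $e'$ be an independent standard normal variable, and put
$$Y'=\mu(0)+\mu'(0)Y^\circ+\tfrac12\mu''(0)\{(Y^\circ)^2-1\}+e'.$$
Let $c_*=\mu''(0)(\sigma^2-1)/\{2\mu'(0)\}$ and $\eta=\eta^\circ+c_*$. By Taylor's formula, $t=\mu(\eta)-E(Y'\mid X,Z)$ is $O(|c_*\eta^\circ|+c_*^2+|\eta|^3)$. Hence $nEt^2\to0$.

Define $Y=Y'+t$ when $|\eta^\circ|\le1$, and $Y=\mu(\eta)+e'$ otherwise. This response satisfies C4. The second case occurs in the sample with probability $o(1)$. Because of $e'$, the shifts by $t$ have total divergence at most $nEt^2/2$. ∎

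**The case $s_1<s\le s_2$.** Let $K=K_*$, $J=\lceil nT/K\rceil\le p$ and $\pi=s/(2J)$. Let $\lambda=(\log n)^{-C_2}$, where $C_2$ is chosen last. The powers $\ell$ below do not depend on $C_2$. Put $\Delta^2=\lambda s^2K/n^2$ and $\tau=\Delta^2/\pi$. By (2.5), (A.1) and $s>n^{3/8}$,
$$\Delta^2\asymp\lambda\rho^2,\quad\frac{s^2}J\asymp m,\quad\tau\asymp\frac{\lambda sT}n,\quad\frac{\Delta^2}{\pi^2}\asymp\frac{\lambda T^2}K,\quad T^2\le K\le s,\quad sKT\lesssim n.\tag{A.15}$$
All bounds in this part hold with probability tending to one.

*The prior.* Let $\mathbf b(Z)\in\mathbb R^{JK}$ list the $B_l(Z_j)$ for $j\le J$. Let $G$ be a $JK\times m$ matrix with independent $N\{0,1/(JK)\}$ entries, and set
$$x=G^\top\mathbf b(Z)+N(0,I_m).$$
Include each $j\le J$ in $S$ independently with probability $\pi$, and write $1_j=1\{j\in S\}$. For a unit vector $v$ from the packing above, let $g=Gv$ and
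$$h(z)=\frac\Delta\pi\sum_{j\in S}\sum_lg_{jl}B_l(z_j),\qquad\theta=-\frac\Delta2v,\qquad Y^\circ=h(Z)+\theta^\top x+N(0,1).$$
Let $P_v$ be the joint law of the parameters and the sample.

These parameters belong to the class. Indeed, $|S|\le s$ and $\max|g_{jl}|\lesssim\ell/\sqrt{JK}$. Hence each $h_j$ has Hölder norm $O(\ell\sqrt\lambda)$, and $\|h\|^2_{\psi_2}\lesssim\ell\tau=o(n^{-1/3})$.

To check that $x$ is sub-Gaussian, consider the norm $g\mapsto\|g^\top\mathbf b(Z)\|_{\psi_2}$, which is $O(\sqrt K|g|)$ by (F1). For any fixed unit $v'$, the variable $(Gv')^\top\mathbf b(Z)$ is normal with bounded variance given $Z$. By Fubini's theorem and Markov's inequality, the norm of $Gv'$ therefore has a bounded median. By Gaussian concentration, it exceeds a constant with probability at most $e^{-cJ}$. As $m=o(J)$, a $1/2$-net makes this uniform in $v'$. Thus C1, C2 and Lemma 5 apply.

*The posterior given the design.* Let $\mathcal D$ denote the sample of $(x,Z)$. Its law does not depend on $v$. Let $\mathbf B=(\mathbf B_1,\dots,\mathbf B_J)$ have rows $\mathbf b(Z_i)^\top$, and put
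$$A=\mathbf B\mathbf B^\top/(JK),\qquad y=(I+A)^{-1}(v^\top x_i)_{i\le n}.$$
Given the $Z_i$, we have $y\sim N\{0,(I+A)^{-1}\}$. Given $\mathcal D$, the vector $g$ is Gaussian with mean $\hat g=\mathbf B^\top y/(JK)$ and covariance at most $I/(JK)$, and $S$ is independent of $g$.

Write $\mathbf h=(h(Z_i))_{i\le n}$. The vector of linear predictors is $\bar\eta+u$, where
$$\bar\eta=\tfrac\Delta2(A-I)y,\qquad u=\mathbf h-\Delta Ay=\frac\Delta\pi\sum_j\big\{(1_j-\pi)\mathbf B_j\hat g_j+1_j\mathbf B_j(g_j-\hat g_j)\big\}.\tag{A.16}$$

The design satisfies
$$\|\mathbf B_j\|^2\lesssim n,\qquad\|\mathbf B_j^\top\mathbf B_k\|_F^2\lesssim\ell nK^2\quad(j\ne k),\qquad\|A-I\|\lesssim\ell/\sqrt T.\tag{A.17}$$
The first two bounds follow from Bernstein's inequality for cell counts and for single entries. For the third, $A$ is a sum of independent positive semidefinite matrices and has mean $I$. Outside events of probability $e^{-cn/K}$, the summands have norm $O(1/T)$. After truncation their total variance is $O(1/T)$, and the matrix Bernstein inequality (Tropp (2012)) bounds the deviation by $O(\sqrt{\log n/T}+\log n/T)$.

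In particular, $|\bar\eta|^2\lesssim\ell n\Delta^2/T\lesssim\ell\lambda m$.

*Bounds for $u$.* Put $c_j=(\Delta/\pi)\hat g_j^\top\mathbf B_j^\top u$ and $q_j=(\Delta/\pi)^2|\mathbf B_j^\top u|^2/(2JK)$. We claim that
$$\big||u|^2-n\tau\big|\le\frac{\ell n\tau}T,\qquad u^\top(A-I)u\le\frac{\ell n\tau}T,\qquad|c_j|+q_j\le\ell\lambda(1_j+\sqrt\pi).\tag{A.18}$$

Given the $Z_i$, the vector $\Delta Ay$ is centered Gaussian with covariance at most $\ell\Delta^2I$. Since $\pi\lesssim T^{-2}$, we get $|\Delta Ay|^2\lesssim\ell n\tau/T^2$ and $|\mathbf B_j^\top\Delta Ay|^2\lesssim\ell nK\tau$. Given $(G,S)$, each entry of $\mathbf B^\top\mathbf h$ is a sum of independent terms, and (F3) puts it within $\ell\sqrt{n\tau}$ of its mean $n(\Delta/\pi)1_jg_{jl}$. Therefore
$$|\mathbf B_j^\top\mathbf h|^2+|\mathbf B_j^\top u|^2\lesssim\ell(nK\tau+1_jn^2\tau/s).\tag{A.19}$$
This gives $q_j\lesssim\ell\lambda^2(sT^2/n+1_jT^2/K)$. The claim for $q_j$ follows, because $sT^2/n\lesssim\sqrt\pi$ by (A.15).

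Chebyshev's inequality gives $\|h\|^2=\tau\{1+O_p(s^{-1/2})\}$ and $|\mathbf h|^2=n\|h\|^2+O_p(\ell\sqrt n\tau)$. This proves the first claim.

Given $\mathbf h$ and $S$, the variables $|\mathbf B_j^\top\mathbf h|^2$ with $j\notin S$ are independent, with mean $K|\mathbf h|^2$ and variance $O(K^3|\mathbf h|^4)$. Their contribution to $\mathbf h^\top A\mathbf h$ is at most $|\mathbf h|^2\{1+O_p(\sqrt{K/J})\}$, and $\sqrt{K/J}\lesssim1/T$. By (A.19), the indices in $S$ contribute $O(\ell n\tau/T)$. Replacing $\mathbf h$ by $u$ costs another $O(\ell n\tau/T)$. This proves the second claim.

For $c_j$, use (A.16) to write $c_j=\sum_k(1_k-\pi)H_{jk}+c_j'$, where
$$H_{jk}=\frac{\Delta^2}{\pi^2(JK)^2}\,y^\top\mathbf B_j\mathbf B_j^\top\mathbf B_k\mathbf B_k^\top y.$$
The prefactor is of order $\lambda/(Kn^2)$, so $H_{jj}\lesssim\ell\lambda$. Now let $j\ne k$, and condition on the $Z_i$. The covariance of $y$ is within $\ell/\sqrt T$ of $I/2$. By (A.17), the quadratic form has mean $O\{\ell(nK^2+n^{3/2}K^{3/2}T^{-1/2})\}$. Its matrix has Frobenius norm $O(\ell n^{3/2}K)$, which bounds its deviation up to a logarithm. Hence $|H_{jk}|\lesssim\ell\lambda/\sqrt J$. Bernstein's inequality in the $1_k$ then gives
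$$\Big|\sum_k(1_k-\pi)H_{jk}\Big|\lesssim\ell\lambda(1_j+\sqrt\pi).$$

Given $(\mathcal D,S)$, the term $c'_j$ is centered Gaussian with variance at most $(\Delta/\pi)^4|\mathbf B_S^\top\mathbf B_j\hat g_j|^2/(JK)$. Given $S$ and the $Z_i$, the vector $\hat g_j$ is centered Gaussian with covariance $O\{n/(JK)^2\}I$. By (A.17), the variance of $c_j'$ is at most
$$\ell\,\frac{\lambda^2T^4}{K^2}\cdot\frac{n(snK^2+1_jn^2K)}{(nT)^3}\lesssim\ell\lambda^2(sT/n+1_j)\lesssim\ell\lambda^2(\pi+1_j).$$
This completes the proof of (A.18).

*The likelihood ratio.* Let $Q_v$ and $Q$ give $\mathcal D$ its marginal law, with conditional response laws $N\{\bar\eta,(1+\tau)I\}$ and $N\{0,(1+\tau)I\}$, respectively. Restrict $P_v$ to the event in the first claim of (A.18). Let $L$ be the density of the resulting data marginal with respect to $Q_v$.

Write $p_u$ for the $N(u,I)$ density, $p_*$ for the $N\{0,(1+\tau)I\}$ density, and $\tau'=\tau/(1+2\tau)$. Completing the square gives
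$$\int\frac{p_up_{u'}}{p_*}=(1+\tau\tau')^{n/2}\exp\Big\{(1-\tau')u^\top u'-\frac{\tau'}2(|u|^2+|u'|^2)\Big\}.\tag{A.20}$$
The expectation $E_v(L\mid\mathcal D,u)$ is the average of (A.20) over a conditionally independent copy $u'$ of $u$, restricted to the same event. On that event,
$$(1+\tau\tau')^{n/2}e^{-\tau'|u'|^2/2}\le e^{\ell n\tau^2/T}.$$
After using this bound we drop the restriction. Integrate first over the Gaussian part of $u'$ and then over its indicators $1_j'$. Since $|c_j|+q_j\le1$ for large $C_2$,
$$E\,e^{(1-\tau')u^\top u'}\le\prod_jE\,e^{(1-\tau')(1_j'-\pi)c_j+1'_jq_j}\le\exp\Big\{\pi\sum_jq_j+\pi\sum_j(|c_j|+q_j)^2\Big\}.$$
Here $\pi\sum_jq_j=\tau u^\top Au/2$. By (A.18) and $\tau\lesssim1/T$, this exceeds $\tau'|u|^2/2$ by at most $\ell n\tau^2/T$. Also $n\tau^2/T\lesssim\lambda^2m$, and the last sum is $O(\ell\lambda^2s^2/J)$. Therefore $E_v(L\mid\mathcal D,u)\le e^{\ell\lambda m}$ whenever (A.18) holds. Markov's inequality gives $P_v(L>ne^{\ell\lambda m})\to0$, uniformly in $v$.

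*Conclusion.* For any estimator, possibly randomized, the events $\mathcal A_v=\{\|\bar\alpha-\alpha_v\|<m^{a/2}\Delta/8\}$ are disjoint. Some $v$ therefore has $Q(\mathcal A_v)\le e^{-c'm}$. By Cauchy–Schwarz,
$$Q_v\big(\mathcal A_v\cap\{|\bar\eta|^2\le\ell\lambda m\}\big)\le e^{\ell\lambda m-c'm/2}.$$
It follows that
$$P_v(\mathcal A_v)\le o(1)+n\,e^{\ell\lambda m-c'm/2}.$$
This tends to zero for large $C_2$, because $m$ grows as a power of $n$. Since $m^a\Delta^2\asymp\lambda R_n$, Lemma 5 gives the stated bound.

**The case $s>s_2$.** Let $K=\lceil n^{2/(4r+1)}\rceil$. Draw $S$ uniformly among the $s$-subsets of $\{1,\dots,p\}$. With independent random signs, let
$$g(z)=cK^{-r-1/2}\sum_{j\in S}\sum_l\pm B_l(z_j),\qquad t=\|g\|^2=c^2sK^{-2r}\asymp\rho.$$
Then $t=o(n^{-1/3})$ and $\|g\|_{\psi_2}^2\lesssim t$. Let $x_2,\dots,x_m$ be independent standard normal variables, independent of $(x_1,Z,Y^\circ)$.

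Under the null, $(x_1,Y^\circ)\sim N(0,I_2)$ independently of $Z$. Under the alternative, its conditional law is $N\{g(Z)\mathbf 1,I_2-t\mathbf 1\mathbf 1^\top\}$. In that case
$$E(Y^\circ\mid x,Z)=\frac{g(Z)-tx_1}{1-t},\qquad\operatorname{Var}(Y^\circ\mid x,Z)=1-O(t).$$
The two slopes are thus at squared distance of order $R_n$, and Lemma 5 applies.

For two draws $g,g'$, the one-observation likelihood ratios have null inner product
$$(1-4t^2)^{-1/2}E\exp\frac{2gg'-2t(g^2+g'^2)}{1-4t^2}=1+2\langle g,g'\rangle+2\operatorname{Cov}(g^2,g'^2)+O(t^3).$$
Independence of the $Z_j$ gives $\operatorname{Cov}(g^2,g'^2)=2\langle g,g'\rangle^2+O(sK^{-4r})$. Both $nt^3$ and $nsK^{-4r}$ tend to zero.

Given $S$ and $S'$, the quantity $n\langle g,g'\rangle$ is a sum of $K|S\cap S'|$ independent signs times $O(K^{-1/2})$. Hence the mixture likelihood ratio has null second moment at most a constant times
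$$Ee^{3n|\langle g,g'\rangle|}\le2Ee^{C|S\cap S'|}\le2\exp(e^Cs^2/p)\lesssim1.$$
The total variation distance between the null and the mixture is therefore bounded away from one. Le Cam's two-point inequality and Lemma 5 complete the proof. ∎

## References

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics 45*, 615–646.

Dou, W. W., D. Pollard, and H. H. Zhou (2012). Estimation in functional regression for general exponential families. *Annals of Statistics 40*, 2421–2451.

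Du, J., R. Cao, E. Kwessi, and Z. Zhang (2019). Estimation for generalized partially functional linear additive regression model. *Journal of Applied Statistics 46*, 914–925.

Gregory, K., E. Mammen, and M. Wahl (2021). Statistical inference in sparse high-dimensional additive models. *Annals of Statistics 49*, 1514–1536.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guo, Z., W. Yuan, and C.-H. Zhang (2019). Decorrelated local linear estimator: inference for non-linear effects in high-dimensional additive models. arXiv:1907.12732.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics 35*, 70–91.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

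Kong, D., K. Xue, F. Yao, and H. H. Zhang (2016). Partially functional linear regression in high dimensions. *Biometrika 103*, 147–159.

Kotekal, S. and C. Gao (2024). Minimax signal detection in sparse additive models. *IEEE Transactions on Information Theory 70*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications 35*, 454–466.

Liu, Y., Z. Wang, Y. Zheng, W. K. Härdle, and M. Tian (in press). Estimation and model selection procedures in generalized functional partially additive hybrid model with diverging number of covariates. *Statistica Sinica*, doi:10.5705/ss.202024.0358.

Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics 19*, 1145–1190.

Lv, S., X. He, and J. Wang (2021). Kernel-based estimation for partially functional linear model: minimax rates and randomized sketches. arXiv:2110.09042.

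Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Raskutti, G., M. J. Wainwright, and B. Yu (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research 13*, 389–427.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections 2*, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

Tang, Q., W. Tu, and L. Kong (2023). Estimation for partial functional partially linear additive model. *Computational Statistics and Data Analysis 177*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

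Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yan, S. and F. Yao (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yu, Z., M. Levine, and G. Cheng (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli 25*, 1289–1325.
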